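# A Short Proof of the Single-Loop Formula for Gaussian Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishiyama and Watanabe expressed the fixed points of Gaussian belief propagation on a single loop through the determinant and the cofactors of the inverse covariance matrix $S$. We give a short proof of their theorem. The message equations say that $S=M^TU^{-1}M$, where $M$ is cyclic bidiagonal and $U$ is its diagonal. The formula is then the diagonal of the identity $MS^{-1}=U(M^T)^{-1}$. We also show that both signs in the formula occur, and we deduce the approximate marginal densities and their Kullback-Leibler distances from the true ones.

## 1 Introduction

Belief propagation (BP) computes marginal densities by passing messages along the edges of a graph. It is exact on trees. On other graphs it is called loopy belief propagation (LBP), and a single loop is the first case in which it makes an error.

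For discrete variables on a single loop, Weiss [4] analyzed this error by multiplying transition matrices around the loop. For Gaussian models, the means are exact at convergence [5], and in walk-summable models the errors in the variances and the determinant are described by walks and orbits [6][7]. Nishiyama and Watanabe [1] gave the Gaussian messages on a single loop in closed form, with proofs deferred to [2] (see also [3]). Carli [8] studied the composition of the Gaussian updates around a loop. Recently, Y. Watanabe [9] counted the fixed points on general graphs and related them to periodic Jacobi matrices, whose classical theory [10] corresponds to the single loop.

The purpose of this paper is a simpler proof of the main theorem of [1], its Theorem 1. The standard approach to a loop composes the updates into one map, as in [4][8][10]. We instead read all the equations for one direction as a single factorization of $S$. The factorization itself is an old idea: cyclic bidiagonal factors are used to solve periodic tridiagonal systems [11], and decompositions of a quadratic form over edges appear in convergence proofs for BP [6][12]. Our contribution is the observation that it yields the cofactor formula at once, at every vertex and with a common sign. The proofs use no result from these references.

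Section **2** recalls the message equations. Section **3** states the results, section **4** proves them, and section **5** concludes.

## 2 Belief Propagation

We recall LBP in section **2.1** and its Gaussian form in section **2.2**, in the notation of [1].

### 2.1 Loopy Belief Propagation

Let $p(\mathbf x)\propto\prod_{\{ij\}\in B}W_{ij}(x_i,x_j)$, where $B$ is the edge set of a graph, and let $\mathcal N_i$ be the set of neighbors of $i$. The message equations are

$$
\mathcal M_{i\to j}(x_j)\propto\int W_{ij}(x_i,x_j)\prod_{k\in\mathcal N_i\setminus\{j\}}\mathcal M_{k\to i}(x_i)\,dx_i. \tag{1}
$$

The approximate marginal $\tilde p_i$ is proportional to the product of the messages entering $i$. The approximate marginal $\tilde p_{ij}$ is proportional to $W_{ij}$ times the messages entering $i$ and $j$ along the other edges.

### 2.2 Gaussian Belief Propagation

Let $p(\mathbf x)\propto\exp(-\frac12\mathbf x^TS\mathbf x)$, where $S=(s_{i,j})$ is a real symmetric positive definite $d\times d$ matrix. Put $\tilde s_{i,i}=s_{i,i}/|\mathcal N_i|$ and take

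$$
W_{ij}=\exp\Big\{-\tfrac12\big(\tilde s_{i,i}x_i^2+2s_{i,j}x_ix_j+\tilde s_{j,j}x_j^2\big)\Big\},\qquad
\mathcal M_{i\to j}\propto\exp\Big\{-\tfrac12\lambda_{i\to j}x_j^2\Big\}.
$$

Completing the square in eq.(1) gives

$$
\tilde\lambda_{i\to j}=-\frac{s_{i,j}^2}{s_{i,i}+\sum_{k\in\mathcal N_i\setminus\{j\}}\tilde\lambda_{k\to i}},\qquad
\tilde\lambda_{i\to j}\equiv\lambda_{i\to j}-\tilde s_{j,j}. \tag{2}
$$

A *fixed point* is a solution of eqs.(2) with nonzero denominators. We allow complex solutions and determine afterwards which ones give densities. The inverse variance of $\tilde p_i$ and the inverse covariance matrix of $\tilde p_{ij}$ are

$$
\Lambda_i=\sum_{k\in\mathcal N_i}\lambda_{k\to i},\qquad
\tilde S_{i,j}=\begin{pmatrix}\tilde s_{i,i}+\Lambda_i-\lambda_{j\to i}&s_{i,j}\\ s_{i,j}&\tilde s_{j,j}+\Lambda_j-\lambda_{i\to j}\end{pmatrix}. \tag{3}
$$

## 3 Main Results

From now on the graph is a single loop of length $d\ge3$, and indices are read modulo $d$. Thus the nonzero off-diagonal entries of $S$ are exactly the entries $s_{i,i+1}=s_{i+1,i}$. We write $\Delta_{i,j}$ for the cofactors of $S$. Positive definiteness gives $\det S>0$ and $\Delta_{i,i}>0$. Put

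$$
\mathcal D=(\det S)^2+(-1)^d\,4s_{1,2}s_{2,3}\cdots s_{d,1}\det S.
$$

Section **3.1** describes the messages, and section **3.2** describes the accuracy of the marginals.

### 3.1 On the Messages

**Theorem 1** ([1, Theorem 1])**.** *The fixed points are precisely the families*

$$
\begin{aligned}
\lambda_{i\to i+1}&=\frac{s_{i,i+1}\Delta_{i,i+1}-s_{i+1,i+2}\Delta_{i+1,i+2}+R}{2\Delta_{i+1,i+1}},\\
\lambda_{i\to i-1}&=\frac{s_{i,i-1}\Delta_{i,i-1}-s_{i-1,i-2}\Delta_{i-1,i-2}+R'}{2\Delta_{i-1,i-1}},
\end{aligned} \tag{4}
$$

*where $R,R'\in\{\sqrt{\mathcal D},-\sqrt{\mathcal D}\}$ are arbitrary and do not depend on $i$.*

This wording makes the sign $\pm$ of [1] explicit: there is one free choice for each direction. No assumption is made on $\mathcal D$. In particular, real fixed points exist if and only if $\mathcal D\ge0$.

### 3.2 On the Marginal Densities

**Corollary 1** (cf. [1, Corollary 1])**.** *A fixed point has all $\Lambda_i>0$ if and only if $\mathcal D>0$ and $R=R'=\sqrt{\mathcal D}$. In that case*

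$$
\Lambda_i=\frac{\det S}{\Delta_{i,i}}\sqrt{1+\epsilon},\qquad
\tilde S_{i,i+1}=\begin{pmatrix}E_{i,i+1}/\Delta_{i,i}&s_{i,i+1}\\ s_{i,i+1}&E_{i,i+1}/\Delta_{i+1,i+1}\end{pmatrix}, \tag{5}
$$

*and $\tilde S_{i,i+1}$ is positive definite. Here*

$$
\epsilon=\frac{(-1)^d\,4s_{1,2}\cdots s_{d,1}}{\det S},\qquad
E_{i,i+1}=\frac{\det S+\sqrt{\mathcal D}}2-s_{i,i+1}\Delta_{i,i+1}.
$$

Hence LBP multiplies every true inverse variance $\det S/\Delta_{i,i}$ by the same factor $r\equiv\sqrt{1+\epsilon}$. To measure the error, we use the Kullback-Leibler (KL) distance $\mathrm{KL}(q\|p)=\int q\log(q/p)$ and its symmetrization $\mathrm{SKL}(q,p)=\mathrm{KL}(q\|p)+\mathrm{KL}(p\|q)$.

**Theorem 2** (cf. [1, Theorem 2])**.** *At the fixed point of Corollary 1,*

$$
\mathrm{KL}(p_i\|\tilde p_i)=\frac{r-1-\log r}2,\qquad
\mathrm{SKL}(p_i,\tilde p_i)=\frac{r+r^{-1}}2-1, \tag{6}
$$

$$
\begin{aligned}
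\mathrm{KL}(p_{i,i+1}\|\tilde p_{i,i+1})&=\frac{r-1-\log\kappa_i}2,\\
\mathrm{SKL}(p_{i,i+1},\tilde p_{i,i+1})&=\frac{(1+r)(1+\kappa_i^{-1})}2-2,
\end{aligned} \tag{7}
$$

*where*

$$
\kappa_i=\Big(1-\frac{\Delta_{i,i+1}^2}{\Delta_{i,i}\Delta_{i+1,i+1}}\Big)\,
\frac{E_{i,i+1}^2-s_{i,i+1}^2\Delta_{i,i}\Delta_{i+1,i+1}}{(\det S)^2}.
$$

Three of these four formulas agree with [1]. The first formula of eqs.(7) corrects the first formula of [1, eqs.(17)], in which the term $s_{i,i+1}\Delta_{i,i+1}/\det S$ is misplaced. For example, let $d=3$, $s_{i,i}=5$ and $s_{i,i+1}=-2$. The true covariance matrix of a pair is $\frac17\left(\begin{smallmatrix}3&2\\2&3\end{smallmatrix}\right)$, and $\tilde S_{i,i+1}=\left(\begin{smallmatrix}4&-2\\-2&4\end{smallmatrix}\right)$. The KL distance is therefore $\frac17-\frac12\log\frac{60}{49}\approx0.042$, while the printed formula gives about $0.145$.

## 4 Proofs

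We use the abbreviations

$$
\delta=\det S,\qquad b_i=s_{i,i+1},\qquad c_i=b_i\Delta_{i,i+1},\qquad Q=(-1)^db_1\cdots b_d.
$$

Then $\mathcal D=\delta^2+4Q\delta$, and expansion of $\det S$ along row $i$ reads

$$
\delta=s_{i,i}\Delta_{i,i}+c_{i-1}+c_i. \tag{8}
$$

### 4.1 Proof of Theorem 1

Eqs.(2) do not couple the two directions, and reversing the loop exchanges them. It therefore suffices to treat the direction $i\to i+1$. Put $u_i=\frac12s_{i,i}+\lambda_{i-1\to i}$. Eqs.(2) become

$$
s_{i+1,i+1}=u_{i+1}+\frac{b_i^2}{u_i}\qquad\text{for all }i, \tag{9}
$$

and by eq.(8) the first line of eqs.(4) becomes

$$
u_i\Delta_{i,i}+c_i=\frac{\delta+R}2\qquad\text{for all }i,\qquad R^2=\mathcal D. \tag{10}
$$

**Every solution of eqs.(9) has the form (10).** Put

$$
M=\begin{pmatrix}u_1&b_1&&\\ &u_2&\ddots&\\ &&\ddots&b_{d-1}\\ b_d&&&u_d\end{pmatrix},\qquad
U=\mathrm{diag}(u_1,\dots,u_d).
$$

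Their determinants are $P\equiv\det U=u_1\cdots u_d$ and $E\equiv\det M=P-Q$. Eqs.(9) say that $\mathbf x^TS\mathbf x=\sum_i(u_ix_i+b_ix_{i+1})^2/u_i$, that is,

$$
S=M^TU^{-1}M. \tag{11}
$$

Taking determinants gives $E^2=P\delta\ne0$. So $M$ is invertible, and

$$
MS^{-1}=U(M^T)^{-1}.
$$

Deleting row and column $i$ from $M$ leaves a matrix that is triangular in the order $i+1,\dots,i-1$, with determinant $P/u_i$. Comparing the $(i,i)$ entries of the last identity therefore gives

$$
\frac{u_i\Delta_{i,i}+c_i}{\delta}=\frac PE=\frac E\delta.
$$

This is eq.(10) with $R=2E-\delta$, because $R^2=\delta^2+4\delta(P-E)=\mathcal D$.

**Both choices of $R$ give solutions.** Define $u_i$ by eq.(10). By eq.(8),

$$
u_i=\frac{\delta-2c_i+R}{2\Delta_{i,i}},\qquad
s_{i+1,i+1}-u_{i+1}=\frac{\delta-2c_i-R}{2\Delta_{i+1,i+1}}.
$$

Eq.(9) holds exactly when the product of these two numbers is $b_i^2$. (Since $b_i\neq0$, that condition also forces $u_i\ne0$.) So we have to show that

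$$
(\delta-2c_i)^2-\mathcal D=4b_i^2\Delta_{i,i}\Delta_{i+1,i+1}. \tag{12}
$$

This is a polynomial equation in the $2d$ entries $s_{j,j},b_j$, and it does not involve $R$. By the first part, it holds for every $S$ for which eqs.(9) have some solution.

Such matrices include all loop matrices near the identity. Indeed, the map $(u_j,b_j)_j\mapsto(s_{j,j},b_j)_j$ defined by eqs.(9) sends the point $u_j=1$, $b_j=0$ to $S=I$, and its derivative there is the identity, so the inverse function theorem applies. A polynomial that vanishes on a nonempty open subset of $\mathbb R^{2d}$ is zero. Hence eq.(12) holds for all $S$. $\square$

**Comparison with the standard approach.** Composing the $d$ fractional linear maps in eqs.(9) gives a quadratic equation for each $u_i$. To reach eqs.(4) from there, one identifies the entries of a product of $d$ transfer matrices with tridiagonal minors by induction. One then expands both $\det S$ and $\Delta_{i,i+1}$ in those minors, matches the roots at different vertices, and excludes vanishing intermediate denominators.

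The proof above needs no transfer matrix and no induction, and it never evaluates a cofactor of $S$. The signs agree automatically because $R=2\det M-\det S$ does not depend on $i$. The cases $\mathcal D>0$, $\mathcal D=0$ and $\mathcal D<0$ are treated together. This comparison is with the method just described, since we could not consult [2], [3] or the later sections of [9].

We also note that the relation $E^2=P\delta$ can be written as $\delta=P(1-Q/P)^2$. At the stable fixed point of a walk-summable model, this is the single-loop case of the determinant correction of Johnson, Chernyak and Chertkov [7, Theorem 4].

### 4.2 Proof of Corollary 1

Adding the two messages entering $i$ gives $\Lambda_i=(R+R')/(2\Delta_{i,i})$. This is positive exactly when $\mathcal D>0$ and $R=R'=\sqrt{\mathcal D}=\delta\sqrt{1+\epsilon}$.

In that case, the first diagonal entry of $\tilde S_{i,i+1}$ is $u_i$, which equals $E_{i,i+1}/\Delta_{i,i}$ by eq.(10). Reversing the loop gives the second diagonal entry. Since $M$ is real and invertible and $S$ is positive definite, eq.(11) shows that every $u_i$ is positive.

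Finally, eq.(12) reads $E_{i,i+1}(E_{i,i+1}-\sqrt{\mathcal D})=b_i^2\Delta_{i,i}\Delta_{i+1,i+1}$. Therefore

$$
\det\tilde S_{i,i+1}=\frac{E_{i,i+1}\sqrt{\mathcal D}}{\Delta_{i,i}\Delta_{i+1,i+1}}=u_i\Lambda_{i+1}>0,
$$

and $\tilde S_{i,i+1}$ is positive definite. $\square$

### 4.3 Proof of Theorem 2

Let $q$ and $\tilde q$ be centered Gaussian densities on $\mathbb R^n$, and let $K$ be the inverse covariance matrix of $\tilde q$ times the covariance matrix of $q$. Taking expectations of $\log(q/\tilde q)$ gives

$$
\mathrm{KL}(q\|\tilde q)=\tfrac12(\operatorname{tr}K-n-\log\det K),\qquad
\mathrm{SKL}(q,\tilde q)=\tfrac12(\operatorname{tr}K+\operatorname{tr}K^{-1})-n.
$$

For one variable, $K=r$, which gives eqs.(6). For an adjacent pair,

$$
K=\frac1\delta\,\tilde S_{i,i+1}\begin{pmatrix}\Delta_{i,i}&\Delta_{i,i+1}\\ \Delta_{i,i+1}&\Delta_{i+1,i+1}\end{pmatrix}.
$$

By eqs.(5), $\operatorname{tr}K=2(E_{i,i+1}+c_i)/\delta=1+r$ and $\det K=\kappa_i$. A $2\times2$ matrix satisfies $\operatorname{tr}K^{-1}=\operatorname{tr}K/\det K$, and eqs.(7) follow. $\square$

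## 5 Conclusion and Future Works

On a single loop, the Gaussian messages in one direction form a cyclic bidiagonal factorization of $S$. Its determinant produces the discriminant $\mathcal D$, and one comparison of diagonal entries produces the formula of Nishiyama and Watanabe. The marginal densities and KL distances follow by substitution.

The small-covariance expansions in [1] for graphs with several loops are separate results, which we have not treated. It would be interesting to know whether a factorization gives comparably explicit formulas for vector-valued variables on a loop, where eq.(11) has a direct block analogue.
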